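\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\lo}{\mathsf{log}}
\DeclareMathOperator{\be}{\mathsf{beh}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\wt}[1]{\;[#1]}

\title{Witnesses without Bounds: The Trace Distance between Recursive
  and Finite Markov Chains Cannot Be Approximated}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Witnesses without Bounds}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Probabilistic computation}
\keywords{witnesses, total variation distance, probabilistic pushdown
  automata, undecidability}

\begin{document}
\maketitle

\begin{abstract}
  A strict lower bound on the trace distance of two Markov chains
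  always has a finite witness. We show that, in the presence of
  recursion, one cannot know when to stop searching for it. There is a
  fixed labelled Markov chain with ten states such that, for every
  $\varepsilon\in(0,1)$, no algorithm separates the stateless
  probabilistic pushdown automata at distance at most $\varepsilon$
  from this chain from those at distance~$1$. The distance is the
  total variation distance on infinite traces.

  Consequently this distance, which can be approximated between finite
  chains, admits no approximation with additive error below $1/2$ once
  one of the chains is recursive. The degree of witnesses has no
  computable bound, and no sound effective proof system is complete
  for strict upper bounds. The proof uses procedures that terminate
  almost surely, but in infinite expected time, to hide a signal
  exactly at the threshold where it becomes detectable.
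\end{abstract}

\section{Introduction}

Behavioural distances measure how far a probabilistic system deviates
from its specification. They are usually least fixpoints, so an upper
bound can be shown by giving a pre-fixpoint. Lower bounds need a
different kind of evidence, such as a formula on which the two systems
differ \cite{RB,FSWKN}. K\"onig and Messing \cite{KM} develop a
lattice-theoretic account of such \emph{witnesses}. Under continuity
assumptions every strict lower bound has a finite witness, which is
built by recursion on its \emph{degree}, the number of fixpoint
iterations needed to exceed the bound. They leave computability
results aside.

This raises the question of whether witnesses can be used to
\emph{determine} a distance. Enumerating them gives a sequence that
converges to the distance from below, but one also has to recognize
when the sequence is close to its limit.

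We study this question for the \emph{trace distance}, that is, the
total variation distance between the distributions of infinite
traces. It is the largest error that can arise in the probability of a
linear-time property when one system is replaced by the other. For
finite labelled Markov chains the answer is positive. Although exact
comparison with a threshold is undecidable \cite{Kiefer}, Chen and
Kiefer \cite{CK} approximate the distance to any precision, and they
decide in polynomial time whether it equals~$1$.

The natural next case is a recursive implementation with a
finite-state specification. There are reasons to expect a positive
answer here as well. For probabilistic pushdown automata the
probability of each $\omega$-regular property can be approximated
\cite{EKM,EY}. Their bisimilarity is decidable \cite{FJKW18}, and
bisimilarity with a finite system takes only exponential time
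\cite{BKS}. For probabilistic context-free grammars on finite words,
exact distance problems are undecidable \cite{HSN}, but approximation
is easy, since finitely many words carry almost all of the
probability.

We prove that the answer is nevertheless negative, with the largest
possible gap. It is undecidable whether the distance is close to $0$
or equal to $1$. This holds for one fixed specification with ten
states and for pushdown automata with a single control state, no
nondeterminism and no silent steps. To our knowledge,
inapproximability was not previously known even between two arbitrary
probabilistic pushdown automata.

\subparagraph*{Setup:}
The difficulty is that the usual encodings of undecidable problems
change a distance only by a tiny amount, because a long computation
has a tiny probability. Repeating the experiment forever amplifies
this change. However, plain repetition amplifies every other
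difference too, and then the distance is $1$ in both cases.

We therefore use an amplifier with a threshold. The specification
emits independent random blocks of letters. The implementation does
the same, except that at some hidden positions it may draw the block
from a \emph{signal} distribution. Two nested recursions ensure that
about $n^{1/4}$ of the first $n$ positions are of this kind. We show
that the detectability of the signal changes at the moment of order
$4/3$ of its likelihood ratio. The main technical result
(Theorem~\ref{thm:hidden}) says that a signal can remain hidden
\emph{exactly at} this exponent. We then turn an instance of Post's
correspondence problem into a signal that lies on the threshold if
there is no solution. Any solution, however long, moves it across.

All proofs are given in the appendix.

\section{Preliminaries}

\subparagraph*{Markov Chains and Traces:}

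A \emph{labelled Markov chain} over a finite alphabet $\Sigma$
consists of a countable state space $X$ and a map $\delta$ that
assigns to each state a finitely supported rational distribution on
$\Sigma\times X$. Each state $x$ induces a probability measure $\PP_x$
on $\Sigma^\omega$. The \emph{trace distance} is
\[ d(x,y)=\sup_{E}\big(\PP_x(E)-\PP_y(E)\big), \]
where $E$ ranges over the Borel sets. The supremum does not change if
$E$ ranges over the \emph{finite-horizon events}, those that depend on
a bounded number of letters, since these form a generating algebra. We
identify a chain with its initial state.

We write $\KL(Q\,\|\,P)$ for the relative entropy, using natural
logarithms. For measures on sequences it is the supremum of the
relative entropies of the finite prefixes. Pinsker's inequality states
that $d(x,y)^2\le\frac12\KL(\PP_x\,\|\,\PP_y)$.

\begin{example}[The Reference Chain]
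  \label{ex:ref}
  Let $\Sigma=\{0,1,\#\}$. The chain $\RR$ has states $1,\dots,10$ and
  starts in state $1$. Its transitions are
  \[ \delta(i)(0,j)=\delta(i)(1,j)=2^{i-j-2}\quad(i\le j\le 10),
    \qquad \delta(i)(\#,1)=2^{i-11}. \]
  Thus $\RR$ passes through ten phases, emits a geometric number of
  fair bits in each, and then emits $\#$ and starts again. We call a
  word $w\#$ with $w\in\{0,1\}^*$ a \emph{block}. A trace of $\RR$ is
  a sequence of independent blocks with distribution
  \begin{equation}
    \label{eq:noise}
    \pi(w\#)=2^{-10}\binom{|w|+9}{9}\,4^{-|w|}.
  \end{equation}
  This chain is the specification throughout the paper.
\end{example}

\subparagraph*{Recursive Systems:}

A \emph{grammar} has finitely many nonterminals, one of which is the
start symbol. Each nonterminal has a finitely supported rational
distribution on \emph{non-empty} words of nonterminals and letters. We
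write the probability of a rule in square brackets. We require that
there is no left recursion and that the start symbol derives no word
in $\Sigma^*$.

A grammar defines a labelled Markov chain whose states are stacks. A
transition expands the top symbol until a letter is on top, and then
emits and pops this letter. This takes a bounded number of expansions
and depends only on the top symbol. Hence every grammar is a stateless
probabilistic pushdown automaton without silent steps (a pBPA).

\begin{example}
  \label{ex:noise}
  For $1\le i\le 10$ take the rules
  \[ N_i\to 0N_i\wt{\tfrac14}\mid 1N_i\wt{\tfrac14}\mid
    N_{i+1}\wt{\tfrac12}, \]
  where $N_{11}$ stands for the letter $\#$. Then $N:=N_1$ derives one
  block with distribution $\pi$.
\end{example}

\subparagraph*{Witnesses for the Trace Distance:}

The trace distance fits the Galois connection approach of
\cite{BGKM,KM}. Let $\mathcal V$ be the set of finitely supported
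functions $X\to\mathbb Q$. For $v\in\mathcal V$ and $a\in\Sigma$ put
$v_a(y)=\sum_x v(x)\,\delta(x)(a,y)$ and $\PP_v=\sum_x v(x)\,\PP_x$.
The behaviour lattice is $[0,\infty]^{\mathcal V}$, ordered pointwise.
The logic lattice consists of all sets of finite-horizon events,
ordered by inclusion. We define
\begin{align*}
  \be(e)(v)&=\max\Big\{\sum\nolimits_x v(x),\ \sum\nolimits_a e(v_a)\Big\},\\
  \lo(\mathcal F)&=\{\Sigma^\omega\}\cup
    \Big\{\bigcup\nolimits_a aE_a \Bigm| E_a\in\mathcal F\cup\{\emptyset\}\Big\},\\
  \alpha(\mathcal F)(v)&=\sup\big\{\PP_v(E)\mid E\in\mathcal F\cup\{\emptyset\}\big\}.
\end{align*}

\begin{proposition}
  \label{prop:galois}
  The map $\alpha$ is a left adjoint and
  $\alpha\circ\lo=\be\circ\,\alpha$. The set $\lo^{n+1}(\emptyset)$
  consists of the events that depend only on the first $n$ letters.
  Furthermore $d(x,y)=\mu\be(\mathbf 1_x-\mathbf 1_y)$.
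\end{proposition}

In this instance a \emph{witness} for the bound $c<d(x,y)$ is a
finite-horizon event $E$ with $\PP_x(E)-\PP_y(E)>c$. Its \emph{degree}
is the least $n$ with $E\in\lo^n(\emptyset)$. For grammars, finite
chains and rational $c$, one can decide whether there is a witness of
a given degree by inspecting finitely many paths.

\section{Hidden Signals}
\label{sec:signals}

In this section $M$ is a nonterminal, with rules of its own, that
almost surely derives a single block. We call the distribution
$\sigma$ of this block the \emph{signal} and write $V=\sigma/\pi$ for
its likelihood ratio.

\subsection{A Recursive Clock}

\begin{definition}
  \label{def:grammar}
  For a rational $\beta\in(0,1)$, the grammar $\GG(M,\beta)$ has start
  symbol $S_0$, the rules for $M$ and $N$, and the following rules:
  \begin{align*}
    A&\to N\wt{\tfrac12}\mid NA'\wt{\tfrac12}, &
    A'&\to A\wt{\tfrac12}\mid AA'\wt{\tfrac12},\\
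    B&\to A\wt{\tfrac12}\mid AB'\wt{\tfrac12}, &
    B'&\to B\wt{\tfrac12}\mid BB'\wt{\tfrac12},\\
    D&\to M\wt{\beta}\mid N\wt{1-\beta}, &
    S_0&\to BS\wt{1},
  \end{align*}
  \[ S\to DS\wt{\tfrac14}\mid DA'S\wt{\tfrac14}\mid
    DB'S\wt{\tfrac14}\mid DA'B'S\wt{\tfrac14}. \]
\end{definition}

We number the blocks of a trace from $0$. A position is \emph{marked}
if its block is derived from $D$. The trace does not show which
positions are marked.

\begin{lemma}
  \label{lem:clock}
  The marked positions are $\tau_j=T_1+\dots+T_j$ for $j\ge1$, where
  the $T_j$ are independent copies of an almost surely finite variable
  $T\ge1$. Given the marks, the blocks are independent. They have
  distribution $(1-\beta)\pi+\beta\sigma$ at marked positions and
  $\pi$ elsewhere.

  If $u(n)$ is the probability that position $n$ is marked, then for
  all $n\ge1$
  \[ \tfrac12\,n^{-1/4}\le\Pr(T\ge n)\le n^{-1/4},
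    \qquad u(n)\le n^{-3/4}. \]
\end{lemma}

\subsection{Signals that Are Detected}

Consider a rare set $H$ of blocks. Among the first $n$ positions we
expect about $n\,\pi(H)$ occurrences of $H$ from the noise and about
$\beta n^{1/4}\sigma(H)$ from the signal. If $\sigma(H)^4$ is much
larger than $\pi(H)$, then $H$ appears too early to be explained by
noise. This yields witnesses for every bound below~$1$.

\begin{proposition}
  \label{prop:detected}
  If $\EE_\pi[V^s]=\infty$ for some $s\in(1,\frac43)$, then
  $d(\GG(M,\beta),\RR)=1$ for every rational $\beta\in(0,1)$.
\end{proposition}

\subsection{Signals that Remain Hidden}

In the other direction we have to exclude all witnesses, including
those that combine evidence from many distant blocks. Note that
$\EE_\sigma[V^{1/3}]=\EE_\pi[V^{4/3}]$. The hypothesis below therefore
asks for the moment of order $4/3$ with one additional logarithm.

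\begin{theorem}
  \label{thm:hidden}
  Let $\Lambda=\EE_\sigma\big[(1+V)^{1/3}\ln(1+V)\big]$. If
  $\beta\,(8+\Lambda)\le\frac3{10}$, then
  \[ \KL(\PP_{\GG(M,\beta)}\,\|\,\PP_\RR)\le 3\beta\,(8+\Lambda). \]
\end{theorem}

The proof groups the marks into clusters, according to the sizes of
the gaps between them. In passing from one scale to the next, two
clusters are merged on average, and the cost of reaching a cluster
grows by a factor $8$. Since $2=8^{1/3}$, these effects cancel for the
moment of order $1/3$. The logarithm supplies a small decrease at each
scale, which pays for the interaction between clusters.

A hypothesis on a moment of order greater than $4/3$ would not be
enough for our purposes. We need a condition that an arbitrarily rare
word can destroy.

\section{A Signal on the Threshold}
\label{sec:pcp}

An instance $I$ of Post's correspondence problem (PCP) is a list of
pairs $(x_i,y_i)$, $1\le i\le r$, of non-empty words over
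$\{\mathtt a,\mathtt b\}$. It is \emph{solvable} if
$x_{i_1}\cdots x_{i_n}=y_{i_1}\cdots y_{i_n}$ for some non-empty
sequence of indices. Solvability is undecidable \cite{Post}.

\subparagraph*{The Code:}

For a binary word put $m(w)=4^{-|w|}$, and extend $m$ additively to
sets of words. Encode the $r+3$ symbols
$1,\dots,r,\mathtt a,\mathtt b,\$$ by distinct binary words that start
with $1$ and have a common length $\lambda\ge5$. We write
$\enc{\cdot}$ for this encoding. Let
\[ L_x=\{\enc{i_n\cdots i_1\,x_{i_1}\cdots x_{i_n}\$}\mid n\ge1,\
  1\le i_1,\dots,i_n\le r\}, \]
and define $L_y$ in the same way. Then $I$ is solvable iff
$L_x\cap L_y\ne\emptyset$.

Put $p_i=m(\enc{i\,x_i})$ and $p=\sum_ip_i$. We have
$p\le r4^{-\lambda}\le\frac12$, so $m(L_x)=4^{-\lambda}p/(1-p)$ is a
rational number in $(0,4^{-5}]$. The same holds for $m(L_y)$. Hence
\[ \rho=4^{-4}-m(L_x)-m(L_y) \]
is a rational number in $(0,4^{-4})$. Write
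$\rho=\sum_{j\ge5}c_j4^{-j}$ with eventually periodic digits
$c_j\in\{0,1,2,3\}$. We fill up the missing weight with the language
\[ L_0=\{0^{j-3}1e\mid j\ge5,\ e\text{ is one of the first $c_j$
    words of the list }00,01,10\}, \]
which satisfies $m(L_0)=\rho$. For
$\chi=\mathbf 1_{L_x}+\mathbf 1_{L_y}+\mathbf 1_{L_0}$ we obtain
\begin{equation}
  \label{eq:mass}
  \sum\nolimits_w m(w)\,\chi(w)=\tfrac1{256}.
\end{equation}
This identity holds whether or not $I$ is solvable. Solvability only
determines whether $\chi$ takes the value~$2$.

\begin{lemma}
  \label{lem:signal}
  The set $L=L_x\cup L_y\cup L_0$ is a prefix code. From $I$ one can
  compute rules for a nonterminal $M_I$ that almost surely derives a
  block $w\#$ with $w=w_1\cdots w_k$ and $w_1,\dots,w_k\in L$. Each
  $k\ge0$ occurs with probability $\frac34\,4^{-k}$, and the
  likelihood ratio is
  \begin{equation}
    \label{eq:V}
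    V(w\#)=768\,\binom{|w|+9}{9}^{-1}\prod_{i=1}^k 64\,\chi(w_i).
  \end{equation}
\end{lemma}

\subparagraph*{The Two Cases:}

Up to polynomial factors, each additional code word multiplies the
contribution to $\EE_\pi[V^{4/3}]$ by
$\sum_w m(w)(64\chi(w))^{4/3}$. By \eqref{eq:mass}, this number is
exactly $1$ if $I$ is unsolvable and is larger than $1$ otherwise. In
the first case the binomial coefficient in \eqref{eq:V} makes the
series converge. This is the purpose of the ten phases of $\RR$.

\begin{proposition}
  \label{prop:cases}
  Consider the signal of $M_I$.
  \begin{enumerate}
  \item If $I$ is unsolvable, then
    $\EE_\sigma\big[(1+V)^{1/3}\ln(1+V)\big]\le5700$.
  \item If $I$ is solvable, then $\EE_\pi[V^s]=\infty$ for some
    $s\in(1,\frac43)$.
  \end{enumerate}
\end{proposition}

\section{Limits of Witness Construction}
\label{sec:main}

Combining the two previous sections gives our main result.

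\begin{theorem}
  \label{thm:main}
  Let $\RR$ be the ten-state chain of Example~\ref{ex:ref}. Given a
  PCP instance $I$ and a rational $\varepsilon\in(0,1)$, one can
  compute a grammar $\GG$ with the following properties.
  \begin{enumerate}
  \item If $I$ is unsolvable, then
    $\KL(\PP_\GG\,\|\,\PP_\RR)\le\varepsilon^2$ and
    $d(\GG,\RR)\le\varepsilon$.
  \item If $I$ is solvable, then $d(\GG,\RR)=1$.
  \end{enumerate}
\end{theorem}

\begin{corollary}
  \label{cor:limits}
  Fix rationals $\varepsilon\in(0,1)$ and $\eta\in[0,\frac12)$.
  \begin{enumerate}
  \item \emph{Certificates:} No recursively enumerable set of grammars
    contains every $\GG$ with $d(\GG,\RR)\le\varepsilon$ and no $\GG$
    with $d(\GG,\RR)=1$. In particular, it is undecidable whether
    $d(\GG,\RR)=1$.
  \item \emph{Approximation:} No algorithm computes $d(\GG,\RR)$ from
    $\GG$ with additive error at most $\eta$.
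  \item \emph{Degree:} There is no total computable function $F$ such
    that every $\GG$ with $d(\GG,\RR)=1$ has a witness of degree at
    most $F(\GG)$ for the bound $\varepsilon<d(\GG,\RR)$.
  \end{enumerate}
\end{corollary}

The constant $\frac12$ is optimal, since the constant answer $\frac12$
has error at most $\frac12$. The first item applies to any sound proof
system whose proofs can be checked by an algorithm, for example one
based on finitely represented pre-fixpoints, couplings or up-to
techniques. For every such system and every $\varepsilon$, there is a
grammar at distance at most $\varepsilon$ from $\RR$ for which the
system cannot prove that the distance is below $1$. So in this setting
lower bounds always have checkable evidence, while upper bounds may
have none.

\subparagraph*{Temporal Logic:}
Every finite-horizon event is definable in LTL, and every
$\omega$-regular property is Borel. Hence $d(\GG,\RR)$ is also the
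supremum of the differences in probability over all LTL formulas, or
over all $\omega$-regular properties. Each of these differences can be
approximated \cite{EKM,EY}, but their supremum cannot.

\subparagraph*{Monitoring:}
Distance $1$ means that an observer of a single run can identify the
system with arbitrarily small error probability. For two finite chains
this is decidable in polynomial time \cite{CK,KS}. By
Corollary~\ref{cor:limits} it is undecidable if one of them is
replaced by a grammar.

\subparagraph*{Differential Privacy:}
For $\kappa\ge1$, the additive privacy parameter of two states is the
supremum of $\PP_x(E)-\kappa\,\PP_y(E)$ over all events and both
orders of the states \cite{CMP}. It is at most $d(x,y)$, and it equals
$1$ if $d(x,y)=1$. The gap of Theorem~\ref{thm:main} therefore holds
for this parameter as well, for every $\kappa$.

\section{Conclusion}

For the trace distance between a recursive and a finite Markov chain,
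witnesses establish every strict lower bound, but no effective method
tells us when the search for them may be abandoned. The undecidability
results in \cite{Kiefer,HSN} concern exact values in settings where
total variation can still be approximated.
Theorem~\ref{thm:main} rules out approximation as well.

The proof draws on several ideas from probability theory. Changing a
distribution at the hidden times of a renewal process is the random
coin tossing model of Harris and Keane \cite{HK}, in which Levin,
Pemantle and Peres \cite{LPP} found a phase transition. Its likelihood
ratio is the partition function of a disordered pinning model. For
heavy-tailed disorder, Lacoin and Sohier \cite{LS} identified the
critical exponent, which is $4/3$ for our clock, and Lacoin
\cite{Lacoin} proved that disorder is relevant in a marginal case.
Proposition~\ref{prop:detected} is an elementary counterpart of these
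relevance results. Theorem~\ref{thm:hidden} provides the opposite
behaviour at the critical exponent, under a logarithmic moment
condition. Its first step is a size-biasing argument in the style of
Birkner \cite{Birkner}. The recursion over scales is a variant of the
Derrida--Retaux model \cite{DR}, and the use of $\EE[Y\ln Y]$ to
control it goes back to Collet, Eckmann, Glaser and Martin
\cite{CEGM}. Polynomial tails of termination times in pushdown systems
are studied in \cite{BKKV}, and $L_x$, $L_y$ are the textbook
languages for PCP.

Some cases are not settled by our construction. It needs the hidden
phases of $\RR$, so it does not cover the distance to a sequence of
fair coin tosses. It also does not cover one-counter automata, or
grammars in which all terminating procedures have finite expected
running time. We make no claim about the Kantorovich metric used in
\cite{KM}. Finally, we separate small distance from distance $1$,
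which does not settle the problem of distance $0$. On finite words,
that problem is equivalent to multiplicity equivalence of context-free
grammars \cite{FJKW14}.

\appendix

\section{Proofs for Section 2 (Preliminaries)}

\begin{proof}[Proof of Proposition~\ref{prop:galois}]
  The map $\alpha$ sends unions to pointwise suprema, so it has a
  right adjoint. We have $\PP_v(\Sigma^\omega)=\sum_xv(x)$ and
  $\PP_v(\bigcup_a aE_a)=\sum_a\PP_{v_a}(E_a)$. The events $E_a$ can
  be chosen independently of each other, which gives
  $\alpha\circ\lo=\be\circ\,\alpha$.

  The description of $\lo^{n+1}(\emptyset)$ follows by induction from
  $\lo(\emptyset)=\{\emptyset,\Sigma^\omega\}$. Hence
  $\mu\lo=\bigcup_n\lo^n(\emptyset)$ is the set of all finite-horizon
  events. Its image under $\alpha$ is a fixpoint of $\be$ and equals
  $\sup_n\be^n(0)$, so it is $\mu\be$. Evaluating at
  $\mathbf 1_x-\mathbf 1_y$ gives $d(x,y)$.
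\end{proof}

\section{Proofs for Section~\ref{sec:signals} (Hidden Signals)}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
  Let $a(z)$, $a'(z)$ and $b(z)$ be the generating functions of the
  number of blocks in terminating derivations from $A$, $A'$ and $B$.
  (The prime does not denote a derivative.) The rules give
  $a=\frac z2(1+a')$ and $a'=\frac a2(1+a')$, so $a(2-a)=z$. Since
  $a(0)=0$, it follows that $a=1-(1-z)^{1/2}$. In the same way
  $b(2-b)=a$, and hence
  \[ b(z)=1-(1-z)^{1/4}. \]
  In particular $A$ and $B$ terminate almost surely, and so do $A'$
  and $B'$.

  Expanding the leftmost symbol twice turns $B$ into one of $N$,
  $NA'$, $NB'$ and $NA'B'$, each with probability $\frac14$. One round
  of $S$ is therefore a derivation from $B$ in which the first $N$ is
  replaced by $D$. This proves the first part, where $T$ has
  generating function $b$.

  The generating function of $\Pr(T>n)$ is
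  $(1-b)/(1-z)=(1-z)^{-3/4}$. That of $u(n)$, with $u(0)=1$, is
  $1/(1-b)=(1-z)^{-1/4}$. Thus
  \[ \Pr(T\ge n)=\prod_{k=1}^{n-1}\Big(1-\frac1{4k}\Big),\qquad
    u(n)=\prod_{k=1}^{n}\Big(1-\frac3{4k}\Big). \]
  The upper bounds follow from $1-t\le e^{-t}$ and
  $\sum_{k=1}^{n-1}1/k\ge\ln n$. The lower bound is clear for $n=1$.
  For $n\ge2$ we use $1-\frac1{4k}\ge(1-\frac1k)^{1/4}$ for $k\ge2$
  and obtain $\Pr(T\ge n)\ge\frac34(n-1)^{-1/4}$.
\end{proof}

From now on we regard traces as sequences $\xi_0,\xi_1,\dots$ of
blocks. Almost every trace has exactly one such decomposition, so this
changes neither the distance nor the relative entropy. We write
$P=\PP_\RR$ and $Q=\PP_{\GG(M,\beta)}$.

\begin{proof}[Proof of Proposition~\ref{prop:detected}]
  The function $t^4\,\pi(V>t)^3$ is unbounded. Otherwise
  $\pi(V>t)=O(t^{-4/3})$, and all moments of $V$ of order less than
  $\frac43$ would be finite. Since $\sigma(V>t)\ge t\,\pi(V>t)$, the
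  ratio $\sigma(H)^4/\pi(H)$ is unbounded over non-empty sets $H$ of
  blocks.

  Fix an integer $r\ge1$ and choose $H$ with $\sigma(H)>0$ and
  \[ \Big(\frac{4r^2}{\beta\,\sigma(H)}\Big)^4\pi(H)\le\frac1r. \]
  Let $j=\lceil r/(\beta\sigma(H))\rceil\le 2r/(\beta\sigma(H))$ and
  $n=(2jr)^4$. Let $E$ be the event that $\xi_t\in H$ for some $t<n$.
  By the choice of $H$ we have $P(E)\le n\,\pi(H)\le1/r$.

  Under $Q$, the probability that none of the first $j$ marked blocks
  lies in $H$ is at most $(1-\beta\sigma(H))^j\le e^{-r}\le1/r$.
  Furthermore, $\tau_j\ge n$ implies $\sum_{i\le j}\min(T_i,n)\ge n$.
  Markov's inequality and Lemma~\ref{lem:clock} give
  \[ \Pr(\tau_j\ge n)\le\frac jn\sum_{i=1}^n i^{-1/4}
    \le\frac43\,j\,n^{-1/4}\le\frac1r. \]
  Hence $Q(E)-P(E)\ge1-3/r$. As $r$ was arbitrary, the distance
  is~$1$.
\end{proof}

For Theorem~\ref{thm:hidden} we first analyse the recursion over
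scales.

\begin{lemma}
  \label{lem:rec}
  Let $\varphi(y)=\big((y^3+7)/8\big)^{1/3}$. Let $Y_0,Y_1,\dots$ be
  random variables with values in $[1,\infty)$ such that $Y_{\ell+1}$
  has the distribution of
  \[ \varphi\big(Y_\ell^{(1)}\cdots Y_\ell^{(K)}\big). \]
  Here the $Y_\ell^{(i)}$ are copies of $Y_\ell$, we have
  $\Pr(K=k)=2^{-k}$ for $k\ge1$, and all these variables are
  independent. If $\EE[Y_0\ln Y_0]\le\frac1{10}$, then
  \[ \sum_{\ell\ge0}\EE[Y_\ell-1]\le3\,\EE[Y_0\ln Y_0]. \]
\end{lemma}

\begin{proof}
  We first show that
  \begin{equation}
    \label{eq:pointwise}
    2\,\varphi(y)\ln\varphi(y)\le y\ln y-\tfrac23(y-1)
    \qquad\text{for all } y\ge1.
  \end{equation}
  Both sides vanish at $y=1$. Put $t=y/(2\varphi(y))$. Then
  $t^3=y^3/(y^3+7)$, so $t\in[\frac12,1]$, and $\varphi'(y)=t^2/2$.
  The derivative of the right-hand side minus that of the left-hand
  side is
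  \[ (1-t^2)\big(1+\ln\varphi(y)\big)+\ln(2t)-\tfrac23
    \ \ge\ 1-t^2+\ln(2t)-\tfrac23. \]
  The function $1-t^2+\ln(2t)$ is concave. Its values at $\frac12$ and
  $1$ are $\frac34$ and $\ln2$, and both exceed $\frac23$. This proves
  \eqref{eq:pointwise}.

  Let $a_\ell=\EE[Y_\ell-1]$ and $b_\ell=\EE[Y_\ell\ln Y_\ell]$. Since
  $y-1\le y\ln y$, we have $0\le a_\ell\le b_\ell$. Assume that
  $b_\ell\le\frac1{10}$, and let $W=Y_\ell^{(1)}\cdots Y_\ell^{(K)}$.
  By independence,
  \begin{align*}
    \EE[W-1]&=\sum_{k\ge1}2^{-k}(1+a_\ell)^k-1
      =\frac{2a_\ell}{1-a_\ell},\\
    \EE[W\ln W]&=\sum_{k\ge1}2^{-k}\,k\,b_\ell\,(1+a_\ell)^{k-1}
      =\frac{2b_\ell}{(1-a_\ell)^2}.
  \end{align*}
  Taking expectations in \eqref{eq:pointwise} gives
  \[ b_{\ell+1}\le\frac{b_\ell}{(1-a_\ell)^2}-\frac23\,a_\ell
    =b_\ell+a_\ell\Big(\frac{b_\ell(2-a_\ell)}{(1-a_\ell)^2}-\frac23\Big)
    \le b_\ell-\frac{a_\ell}3. \]
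  The last step holds because the first fraction in the bracket is at
  most $20/81$. By induction, $b_\ell\le\frac1{10}$ and
  $a_\ell\le3(b_\ell-b_{\ell+1})$ for all $\ell$. Summing over $\ell$
  proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
  \emph{Step 1: The likelihood ratio.}
  Let $f=1-\beta+\beta V$, so that $\EE_\pi[f]=1$. By
  Lemma~\ref{lem:clock}, the density of $Q$ with respect to $P$ on the
  first $n$ blocks is
  \[ F_n(\xi)=\EE_{\tau'}\prod_{t\in\tau',\ t<n}f(\xi_t), \]
  where $\tau'$ is a random set distributed like the set of marks.

  Now sample $\xi$ according to $Q$, together with its marks
  $\tau_1<\tau_2<\cdots$, independently of $\tau'$. Put $\tau_0=0$.
  Let $\mathcal A$ be the $\sigma$-algebra generated by the marks and
  the marked blocks. Given $\mathcal A$, the other blocks are
  independent with distribution $\pi$, so each of their factors has
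  mean $1$. Using $f\le1+\beta V$ we obtain
  \begin{align}
    \EE[F_n\mid\mathcal A]
    &\le\EE_{\tau'}\prod_{j\ge1}
      \big(1+\beta V(\xi_{\tau_j})\,\mathbf 1[\tau_j\in\tau']\big)\notag\\
    &=\sum_{k\ge0}\ \sum_{0=j_0<j_1<\dots<j_k}\ \prod_{i=1}^k
      \beta V(\xi_{\tau_{j_i}})\;u(\tau_{j_i}-\tau_{j_{i-1}}).
      \label{eq:expand}
  \end{align}
  The equality follows by expanding the product and using that $\tau'$
  starts afresh at each of its points. All terms are non-negative.

  \smallskip\noindent
  \emph{Step 2: Levels of gaps.}
  Let $G$ be a variable with values in $\{0,1,2,\dots\}$ and
  $\Pr(G\ge\ell)=2^{-\ell}$. Lemma~\ref{lem:clock} gives
  $\Pr(T\ge16^{\ell-1})\ge2^{-\ell}$ for all $\ell\ge0$, so $T$
  stochastically dominates $16^{G-1}$. We may therefore construct
  independent, identically distributed pairs $(T_j,G_j)$ with
  $T_j\ge16^{G_j-1}$, where $G_j$ is a copy of $G$. We take these
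  pairs independent of the sequence of marked blocks.

  For $i<j$ let $h(i,j)=\max\{G_{i+1},\dots,G_j\}$. Then
  \[ u(\tau_j-\tau_i)\le(\tau_j-\tau_i)^{-3/4}\le8^{1-h(i,j)}. \]
  Put $\omega_j=8\beta V(\xi_{\tau_j})$. These weights are independent
  and identically distributed, and they are independent of the $G_j$.
  The sum \eqref{eq:expand} is at most
  \[ Z=\sum_{k\ge0}\ \sum_{0=j_0<j_1<\dots<j_k}\ \prod_{i=1}^k
    \omega_{j_i}\,8^{-h(j_{i-1},j_i)}. \]
  By the conditional Jensen inequality, $\EE[\ln F_n]\le\EE[\ln Z]$
  for every $n$. Hence
  \begin{equation}
    \label{eq:KLZ}
    \KL(Q\,\|\,P)\le\EE[\ln Z].
  \end{equation}

  \smallskip\noindent
  \emph{Step 3: Clusters.}
  For $\ell\ge0$, cut the index set $\{0,1,2,\dots\}$ between $j-1$
  and $j$ whenever $G_j\ge\ell$. We call the resulting intervals
  \emph{$\ell$-clusters}. They are almost surely finite, and the
  $0$-clusters are singletons. For a cluster $J$ with $0\notin J$ let
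  \[ w(J)=\sum_{k\ge1}\ \sum_{j_1<\dots<j_k\text{ in }J}\
    \prod_{i=1}^k\omega_{j_i}\ \prod_{i=2}^k8^{-h(j_{i-1},j_i)}. \]

  Suppose that an $(\ell+1)$-cluster $J$ consists of the consecutive
  $\ell$-clusters $J_1,\dots,J_K$. Then $h(i,j)=\ell$ whenever $i<j$
  lie in different ones. If $0\notin J$, we sort the terms of $w(J)$
  by the set of $\ell$-clusters they meet and get
  \begin{equation}
    \label{eq:merge}
    1+8^{-\ell}w(J)=\prod_{i=1}^K\big(1+8^{-\ell}w(J_i)\big).
  \end{equation}
  Let $Z_\ell$ be the part of $Z$ that uses only indices from the
  $\ell$-cluster of $0$. Then $Z_0=1$, and $Z_\ell$ increases to $Z$.
  For $0\in J$ the same argument gives
  \begin{equation}
    \label{eq:origin}
    Z_{\ell+1}=Z_\ell\prod_{i=2}^K\big(1+8^{-\ell}w(J_i)\big).
  \end{equation}

  The $\ell$-clusters after the first, together with the weights and
  levels inside them, are independent and identically distributed.
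  Independently of these data and of the other cuts, each cut has
  level exactly $\ell$ with probability $\frac12$. So in both
  \eqref{eq:merge} and \eqref{eq:origin} we have $\Pr(K=k)=2^{-k}$,
  and $K$ is independent of the sequence of factors.

  Let $Y_\ell$ have the common distribution of
  $(1+8^{-\ell}w(J))^{1/3}$ for the $\ell$-clusters $J$ after the
  first. By \eqref{eq:merge} and the identity
  $\varphi(y)^3=1+(y^3-1)/8$, these variables satisfy the recursion of
  Lemma~\ref{lem:rec}. Since $\EE[K-1]=1$, equation \eqref{eq:origin}
  and monotone convergence give
  \begin{equation}
    \label{eq:lnZ}
    \EE[\ln Z]=\sum_{\ell\ge0}3\,\EE[\ln Y_\ell]
    \le3\sum_{\ell\ge0}\EE[Y_\ell-1].
  \end{equation}

  \smallskip\noindent
  \emph{Step 4: The initial scale.}
  We have $Y_0=(1+8\beta V)^{1/3}$, where the block is drawn from
  $(1-\beta)\pi+\beta\sigma$. The function
  $\psi(t)=(1+t)^{1/3}\ln(1+t)$ is increasing on $t\ge0$. It satisfies
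  $\psi(t)\le t$, because $\ln(1+t)\le t/\sqrt{1+t}$. The hypothesis
  implies $8\beta\le1$, and $\EE_\pi[V]=1$. Therefore
  \[ 3\,\EE[Y_0\ln Y_0]
    \le\EE_\pi[8\beta V]+\beta\,\EE_\sigma[\psi(V)]
    =\beta\,(8+\Lambda)\le\tfrac3{10}. \]
  Lemma~\ref{lem:rec} applies and yields
  $\sum_\ell\EE[Y_\ell-1]\le\beta(8+\Lambda)$. Together with
  \eqref{eq:KLZ} and \eqref{eq:lnZ} this proves the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:pcp} (A Signal on the Threshold)}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
  Words of $L_x\cup L_y$ start with $1$ and end at their first encoded
  symbol $\$$. Words of $L_0$ start with $0$, and their length is
  determined by the position of their first $1$. Hence $L$ is a prefix
  code.

  We construct nonterminals $C_x,C_y,C_0$ such that $C_t$ derives each
  $w\in L_t$ with probability $m(w)/m(L_t)$. For $L_x$ take the rule
  $C_x\to U\enc{\$}\wt{1}$ and, for each $i$, the rules
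  \[ U\to\enc{i}\,U\,\enc{x_i}\wt{p_i}\ \mid\
    \enc{i}\enc{x_i}\wt{p_i(1-p)/p}. \]
  Their probabilities sum to $1$. The word $w$ with indices
  $i_1,\dots,i_n$ has one derivation, whose probability is
  $p_{i_1}\cdots p_{i_n}(1-p)/p=m(w)/m(L_x)$. The construction of
  $C_y$ is analogous.

  For $L_0$ let $\rho_j=\sum_{i\ge j}c_i4^{j-i}$, so that
  $\rho_j=c_j+\rho_{j+1}/4$ and $\rho_5=4^5\rho$. Take the rule
  $C_0\to00\,O_5\wt{1}$. For each $j\ge5$ with $\rho_j>0$ take
  \[ O_j\to0\,O_{j+1}\wt{\rho_{j+1}/(4\rho_j)},\qquad
    O_j\to1e\wt{1/\rho_j}, \]
  where $e$ ranges over the first $c_j$ words of the list $00,01,10$.
  Rules of probability $0$ are omitted. We identify $O_j$ and $O_{j'}$
  if the digit sequences starting at $j$ and $j'$ agree. This leaves
  finitely many nonterminals, and their rules are computable from
  $\rho$. The product of probabilities telescopes, so a word of length
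  $j$ in $L_0$ has probability $4^{5-j}/\rho_5=4^{-j}/\rho$, as
  required.

  Finally, take the rules
  \[ M_I\to\#\wt{\tfrac34},\qquad
    M_I\to C_t\,M_I\wt{64\,m(L_t)}\quad\text{for }t\in\{x,y,0\}. \]
  By \eqref{eq:mass} the last three have total probability $\frac14$,
  so the number $k$ of code words has the stated distribution. All
  right-hand sides are non-empty and there is no left recursion. Since
  factorization over a prefix code is unique,
  \[ \sigma(w_1\cdots w_k\#)
    =\tfrac34\prod_{i=1}^k64\,\chi(w_i)\,m(w_i). \]
  Dividing by \eqref{eq:noise} gives \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cases}]
  (1) If $I$ is unsolvable, then $\chi\le1$. A block with $k$ code
  words has $|w|\ge k$, so $\binom{|w|+9}9\ge(k+1)^9/9!$. We have
  $768\cdot9!<654^3$, and hence \eqref{eq:V} gives
  \[ (1+V)^{1/3}\le1+\frac{654\cdot4^k}{(k+1)^3},\qquad
    \ln(1+V)\le\ln(769\cdot64^k)\le7(k+1). \]
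  The expectation is therefore at most
  \[ \frac{21}4\sum_{k\ge0}\Big(\frac{k+1}{4^k}+\frac{654}{(k+1)^2}\Big)
    \le\frac{21}4\Big(\frac{16}9+654\cdot1.645\Big)<5700. \]

  (2) If $I$ is solvable, then $\chi(w)=2$ for some $w$. As $\chi$
  takes values in $\{0,1,2\}$, equation \eqref{eq:mass} gives
  \[ \sum_{w\in L}m(w)\big(64\chi(w)\big)^{4/3}
    =256\sum_{w\in L}m(w)\,\chi(w)^{4/3}>1. \]
  Some finite partial sum already exceeds $1$, and it is continuous in
  the exponent. So there are a finite set $L'\subseteq L$ and
  $s\in(1,\frac43)$ with
  \[ \theta:=\sum_{w\in L'}m(w)\big(64\chi(w)\big)^s>1. \]
  Let $n$ be the maximal length of a word in $L'$. We keep only the
  blocks whose code words all lie in $L'$. By \eqref{eq:noise} and
  \eqref{eq:V},
  \[ \EE_\pi[V^s]\ge2^{-10}\,768^s\sum_{k\ge0}
    \binom{nk+9}9^{1-s}\theta^k=\infty. \qedhere \]
\end{proof}

\section{Proofs for Section~\ref{sec:main} (Limits of Witness Construction)}

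\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\GG=\GG(M_I,\beta)$ with $\beta=\varepsilon^2/20000$.

  If $I$ is unsolvable, then Proposition~\ref{prop:cases}(1) gives
  $\beta(8+\Lambda)\le\frac{5708}{20000}\,\varepsilon^2
  \le\frac3{10}\,\varepsilon^2$. By Theorem~\ref{thm:hidden} the
  relative entropy is at most $\varepsilon^2$, and Pinsker's
  inequality gives $d(\GG,\RR)\le\varepsilon$.

  If $I$ is solvable, then $d(\GG,\RR)=1$ by
  Propositions~\ref{prop:cases}(2) and~\ref{prop:detected}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
  (1) By Theorem~\ref{thm:main}, such a set would allow us to
  enumerate the unsolvable PCP instances. The solvable ones can be
  enumerated as well, so PCP would be decidable.

  (2) Apply Theorem~\ref{thm:main} with a positive rational
  $\varepsilon'<1-2\eta$. An approximation is at most
  $\varepsilon'+\eta<1-\eta$ if $I$ is unsolvable, and at least
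  $1-\eta$ if $I$ is solvable. This would decide PCP.

  (3) Let $\GG$ be the grammar for $I$ and $\varepsilon$. If $I$ is
  unsolvable, there is no witness for the bound
  $\varepsilon<d(\GG,\RR)$. If $I$ is solvable, there would be one of
  degree at most $F(\GG)$. There are finitely many events of degree at
  most $F(\GG)$, and their probabilities are computable rational
  numbers. Again this would decide PCP.
\end{proof}

\end{document}
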